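# On the Computational Value of Pairwise Constraints in Noise-Free Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many same-class/different-class constraints an efficient learner needs to find a linear decision boundary in $\mathbb R^p$, up to sign and with small constant error. Labels are noise-free. The features are isotropic, arbitrary along the normal to the boundary, and independently Gaussian in the other directions. In this model $O(p)$ labels suffice for linear programming, and $O(p)$ pairs suffice for exhaustive search. We construct a family on which statistical query learners and low-degree tests need $p^{3/2}$ independent pairs, up to logarithmic factors. We also give an efficient learner that succeeds with $O(p^{3/2})$ pairs throughout the model. More generally, with $m$ labels, $n$ pairs and $u$ unlabeled points, where $m+n\gtrsim p$, the bounds meet at $(m+n+u)(m^2+n)\approx p^3$. An arbitrarily small constant dependence inside each pair raises the pairs-only threshold from $p^{3/2}$ to $p^2$. The lower bounds are unconditional, but they concern these two restricted models of computation.

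## 1. Introduction

It is often cheaper to learn whether two examples share a class than to learn the class of either one. Zhang and Yan (2007) showed that such constraints determine the least squares classifier up to sign, and that one regression followed by one eigenvector computation recovers it. In their five-dimensional simulation a pair was worth somewhat more than half a label. It is natural to hope that some efficient method keeps a constant exchange rate in high dimension, at least when the classes are linearly separable.

We give evidence against this hope and measure the loss. In a noise-free model with Gaussian nuisance features, pairs and labels have the same statistical value up to a constant. Yet statistical query learners and low-degree tests need about $\sqrt p$ times as many pairs as linear programming needs labels. A new algorithm shows that this factor cannot be increased in the model.

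We obtain the whole trade-off. Suppose that there are $m$ labels, $n$ pairs and $u$ unlabeled points. Suppose also that the two members of a pair have maximal correlation at most $\lambda$, where $\lambda$ is below a small constant. Information-theoretically, learning requires only $m+n\gtrsim p$. Our algorithm needs in addition

$$(m+n+u)\,\bigl(m^2+\min\{n,\;p/\lambda^2\}\bigr)\;\gtrsim\;p^3. \tag{1}$$

Both restricted models fail when (1) is violated by a factor of order $\log^4p$. Thus $m$ labels enter the threshold like $m^2$ pairs. Beyond the first $p/\lambda^2$, dependent pairs count only as unlabeled data.

## 2. Review

Zhang and Yan observe triples $(X^L,X^R,\tilde Y)$, where $\tilde Y=Y^LY^R$ and the two labeled examples are independent. They regress $\tilde Y$ on the symmetrized outer product of $X^L$ and $X^R$. The population solution is $\beta\beta^T$, with $\beta=\mathbb E[XX^T]^{-1}\mathbb E[XY]$.

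**The model.** Let $w\in\mathbb R^p$ be an unknown unit vector. Let $t$ be any real random variable with $\mathbb Et^2=1$ and $\Pr(t=0)=0$. Put

$$X=tw+g,\qquad g\sim\mathcal N(0,I-ww^T)\text{ independent of }t,\qquad Y=\operatorname{sign}(t). \tag{2}$$

Then $\mathbb E[XX^T]=I$ and $\beta=\mathbb E|t|\,w$, so the target of Zhang and Yan classifies perfectly.

Each member of a pair has the law (2). The pair has *dependence at most* $\lambda\in[0,1]$ if, for all square-integrable $f$ and $f'$,

$$|\operatorname{Cov}(f(X^L),f'(X^R))|\le\lambda\sqrt{\operatorname{Var}f(X^L)\operatorname{Var}f'(X^R)}.$$

The case $\lambda=0$ is independence. The data are independent *records*: $m$ labeled examples, $n$ identically distributed pairs with their bits $\tilde Y$, and $u$ unlabeled examples. Write

$$N=m+n+u,\qquad n_\lambda=\min\{n,p/\lambda^2\}.$$

The sign-insensitive error of a classifier $h$ is

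$$\operatorname{err}(h)=\min\{\Pr(h(X)\ne Y),\ \Pr(h(X)=Y)\}.$$

A vector $v$ stands for the classifier $\operatorname{sign}(v\cdot x)$. When the error is small, a vote on a few fresh labels fixes the sign, as in Zhang and Yan.

Let $\pi(h)$ be the probability that $h$ violates a fresh constraint. With $W=Yh(X)$ and $e=\operatorname{err}(h)$, we have $2\pi(h)=\operatorname{Var}W-\operatorname{Cov}(W^L,W^R)$ and $\operatorname{Var}W=4e(1-e)$. Hence

$$2e(1-e)(1-\lambda)\le\pi(h)\le2e(1-e)(1+\lambda). \tag{3}$$

**Statistical queries.** We use the VSTAT model of Feldman et al. (2017), with one oracle for each nonempty data source. A query to a source with $M$ records is any $[0,1]$-valued function of one record. If its mean is $\mu$, the oracle may return any number within $\max\{1/M,\sqrt{\mu(1-\mu)/M}\}$ of $\mu$.

**Low-degree tests.** A statistic has *order* $D$ if it is a finite sum of square-integrable functions, each depending on at most $D$ records. This includes every polynomial of degree $D$ in the data (Hopkins, 2018; Brennan et al., 2021). Square-integrability refers to the null law $Q$. Under $Q$, all feature vectors are independent $\mathcal N(0,I)$, and all labels and pair bits are independent uniform signs.

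**Conventions.** The letters $c$ and $C$ denote positive absolute constants that may change between lines. We use standard concentration tools (Vershynin, 2018). One is the VC bound: over a class of sets of VC dimension $d$, the largest deviation of an empirical frequency on $M$ samples has expectation at most $C\sqrt{d/M}$.

## 3. The Method

### 3.1. A Hard Family

We place most points very near the boundary and let a fraction $\alpha$ of distant points supply the variance. Then $\|\beta\|^2\approx\alpha$, so an eigenvector method needs about $p/\alpha^2$ pairs to see $\beta\beta^T$. Taking $\alpha$ too small exposes the distant points, which can be detected from about $p^2\alpha^2$ unlabeled examples. The product of these two costs is the $p^3$ in (1).

Formally, suppose that $p\ge3$, $m\ge1$, $m+n\ge p$, and

$$N(m^2+n_\lambda)\le p^3/R^2,\qquad R\ge C_0\log^2p, \tag{4}$$

where $C_0$ is a sufficiently large absolute constant. Since $m^2+n_\lambda\ge p/2$, we have $p\le N\le2p^2/R^2$. In particular, $p$ is large. Set $\alpha=\sqrt{RN}/p$ and $\delta=p^{-1/2}$. Then

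$$\frac Rp\le\alpha^2\le\frac2R,\qquad\frac N{\alpha^2p^2}=\frac1R,\qquad\frac{(m^2+n_\lambda)\alpha^2}{p}\le\frac1R. \tag{5}$$

Let $U$ be uniform on $[1,2]$, and let $B\sim\mathrm{Bernoulli}(\alpha)$ be independent of $U$. Put $z=AU$ if $B=1$ and $z=\delta U$ if $B=0$, where $A>0$ solves

$$\tfrac73\bigl(\alpha A^2+(1-\alpha)\delta^2\bigr)=1.$$

Let $t$ be $z$ times an independent uniform sign. Then $\mathbb Et^2=1$, $A\ge1$ and $z^2\le2/\alpha$. When $B=0$ we have $z\le2\delta\le1$.

Within a pair, all ingredients are independent except possibly $B^L$ and $B^R$.

- **Case I: $n\le p/\lambda^2$.** The two indicators are independent, so the pair is independent.
- **Case II: $n>p/\lambda^2$.** The indicators equal $(1,0)$ and $(0,1)$ with probability $\alpha$ each, and $(0,0)$ otherwise.

In Case II, conditioning on the indicators bounds the dependence by $|\operatorname{corr}(B^L,B^R)|=\alpha/(1-\alpha)\le2\alpha$. This is at most $\lambda$, because (5) gives $\alpha^2\le\lambda^2/R$.

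Let $P_w$ be the resulting law of the data, and let $P$ be its average over uniform $w$. The learner may know everything except $w$.

### 3.2. A Matching Learner

The learner computes up to four rough directions, one of which will suit the unknown law of $t$. A rough direction may still be a poor classifier, since most points can lie very near the boundary. Each direction is therefore refined by an $\ell_1$ minimization that uses no labels.

**Algorithm 1. Learning from labels, pairs and unlabeled points**

1. If $m\ge n$, return any $v$ with $y\,v\cdot x\ge1$ on all labeled examples.
2. Hold out $\lfloor n/2\rfloor$ pairs and call the others training pairs. Let $\mathcal U$ consist of the left members of the training pairs and the unlabeled examples.
3. Let $\psi(x)=\mathbf 1\{\|x\|^2\le4p\}$. Average $\tilde y\,\psi(x^L)\psi(x^R)\,x^L(x^R)^T$ over the training pairs, symmetrize, and let $\theta_1$ be a top unit eigenvector.
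4. Let $\theta_2$ be a bottom unit eigenvector of the average of $\mathbf 1\{\|x\|^2\le p\}xx^T$ over $\mathcal U$.
5. If $m\ge1$, let $\theta_3$ be the normalized sum of $yx$ over the labeled examples. Restrict the average of $e^{-(\theta_3\cdot x)^2/2}xx^T$ over $\mathcal U$ to $\theta_3^\perp$, and let $\theta_4$ be a bottom unit eigenvector.
6. For each $\theta_j$, let $v_j$ minimize $\sum_{x\in\mathcal U}|v\cdot x|$ subject to $\theta_j\cdot v=1$.
7. Return the $v_j$ that violates the fewest held-out constraints.

Apart from forming averages, the algorithm solves at most three eigenvector problems and four linear programs. We treat these solutions as exact. It has no tuning parameters.

## 4. Analysis

### 4.1. The Lower Bound

**Theorem 1.** *Suppose that $p\ge3$, $m\ge1$, $m+n\ge p$ and (4) holds. The family of Section 3.1 has dependence at most $\lambda$ and satisfies the following.*

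*(a) Every statistic $F$ of order at most $cR/\log p$ obeys*

$$|\mathbb E_PF-\mathbb E_QF|\le CR^{-1/4}\sqrt{\operatorname{Var}_QF}.$$

*(b) For every randomized learner making at most $e^{c\sqrt R}$ statistical queries, there are valid oracle answers under which its output $h$ satisfies*

$$\mathbb E\operatorname{err}(h)\ge\tfrac12-CR^{-1/4}.$$

*The expectation is over uniform $w$ and the learner's randomness, and $h$ need not be linear.*

Part (a) bears on learning because a learner yields a test. Under $Q$, every classifier violates half of the fresh constraints. Under $P_w$, a classifier with error at most $0.4$ violates at most a fraction $0.48(1+2\alpha)<0.49$, by (3). A constant number of extra pairs separates the two cases.

Both parts follow from one moment estimate. For each type of record, let $\ell_w$ be its likelihood ratio under $P_w$ relative to $Q$. By rotation invariance, $\chi(s)=\mathbb E_Q[\ell_w\ell_{w'}]-1$ depends only on $s=w\cdot w'$. Define

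$$S(s)=m|\chi_{\rm lab}(s)|+n|\chi_{\rm pair}(s)|+u|\chi_{\rm unl}(s)|.$$

**Lemma 2.** *For independent uniform $w,w'$ and integers $1\le k\le R/(160\log p)$,*

$$\mathbb ES^k\le(Ck/R)^{k/2}+(Ck^2/R)^k+2e^{-R/32}.$$

*Proof.* **Expansion.** Let $r$ and $r_2$ be the densities of $t$ and $(t^L,t^R)$ relative to the standard Gaussian laws. Both are even in each argument. With $t=w\cdot x$ and $t'=w\cdot x'$, the unlabeled, labeled and pair likelihood ratios are

$$r(t),\qquad r(t)(1+y\operatorname{sign}t),\qquad r_2(t,t')(1+\tilde y\operatorname{sign}t\operatorname{sign}t').$$

Given $B$, the Lebesgue density of $t$ is at most $\sqrt p/2$. Since $t^2\le2/\alpha$, all three ratios are at most $4p\,e^{2/\alpha}$.

Let $H_j$ be the orthonormal Hermite polynomials. Put $a_{jl}=\mathbb E[H_j(z^L)H_l(z^R)]$ and $a_j=a_{j0}$. Then

$$r=\sum_{j\text{ even}}a_jH_j,\qquad r\cdot\operatorname{sign}=\sum_{j\text{ odd}}a_jH_j,$$

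and $r_2$ has the corresponding expansions in two variables. We also have $\mathbb E_Q[H_j(w\cdot x)H_l(w'\cdot x)]=s^j\mathbf 1\{j=l\}$. Averaging over the uniform bit gives

$$1+\chi_{\rm unl}=\sum_{j\text{ even}}a_j^2s^j,\qquad1+\chi_{\rm lab}=\sum_ja_j^2s^j,\qquad1+\chi_{\rm pair}=\sum_{j+l\text{ even}}a_{jl}^2s^{j+l}. \tag{6}$$

Labels contribute a term linear in $s$, while pairs do not. This is why $m^2$ is compared with $n$ in (1).

**Coefficients.** Mehler's formula gives, for $0\le b\le1/2$,

$$\sum_jH_j(z)^2b^j=(1-b^2)^{-1/2}e^{bz^2/(1+b)}\le2e^{bz^2}. \tag{7}$$

Taking $b=\alpha$ shows that $|H_j(z)|\le4\alpha^{-j/2}$ always. Taking $b=1/2$ shows that $|H_j(z)|\le2\cdot2^{j/2}$ when $B=0$. The probability that either indicator is $1$ is at most $2\alpha$. Thus, for $d=j+l\ge2$,

$$|a_{jl}|\le32\,\alpha^{1-d/2}+4\cdot2^{d/2}\le40\,\alpha^{1-d/2}.$$

Since $\mathbb Ez^2=1$, we have $a_{20}=a_{02}=0$. Also $a_1=\mathbb Ez\le2\alpha A+2\delta\le4\sqrt\alpha$.

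In Case I, $a_{11}=a_1^2\le16\alpha$ and $n=n_\lambda$. In Case II, $z^Lz^R\le2\delta(z^L+z^R)$, so $a_{11}\le16\delta\sqrt\alpha$. In both cases (5) gives $na_{11}^2/p\le256/R$.

**Small overlaps.** For $|s|\le\alpha/2$, summing (6) gives

$$|\chi_{\rm lab}|\le C\alpha|s|,\qquad|\chi_{\rm pair}|\le a_{11}^2s^2+Cs^4/\alpha^2,\qquad|\chi_{\rm unl}|\le Cs^4/\alpha^2.$$

Put $\tau=\sqrt p\,|s|$. By (5),

$$S\le C\Bigl(\frac\tau{\sqrt R}+\frac{\tau^2}R+\frac{\tau^4}R\Bigr)\le2C\Bigl(\frac\tau{\sqrt R}+\frac{\tau^4}R\Bigr).$$

The even moments of $\tau$ are at most those of a standard Gaussian. Hence $\mathbb E\tau^k\le(2k)^{k/2}$, $\mathbb E\tau^{4k}\le(4k)^{2k}$ and $\mathbb Ee^{\tau^2/4}\le\sqrt2$. This region therefore contributes the first two terms of the lemma.

**Large overlaps.** For $|s|\le1/2$, Jensen's inequality and (7) bound each $|\chi|$ by $4e^{4|s|/\alpha}$. For $|s|>1/2$, the bound on the likelihood ratios gives $|\chi|\le4p\,e^{4|s|/\alpha}$. Since $N\le p^2/4$, we obtain $S\le p^3e^{4|s|/\alpha}$ everywhere.

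Suppose that $|s|>\alpha/2$. Then $R\le p\alpha^2\le4\tau^2$ and $R|s|/\alpha\le p\alpha|s|\le2\tau^2$. The restriction on $k$ gives

$$S^k\le\exp\bigl(3k\log p+4k|s|/\alpha\bigr)\le e^{\tau^2/8}\le e^{-R/32}e^{\tau^2/4}.$$

Taking expectations gives the last term. ∎

*Proof of Theorem 1.* The dependence bound was checked in Section 3.1.

(a) The likelihood ratio of $P$ to $Q$ is $\sum_I\Lambda_I$, where $I$ ranges over sets of records and

$$\Lambda_I=\mathbb E_w\prod_{i\in I}(\ell_{w,i}-1).$$

These terms are orthogonal under $Q$, and $\|\Lambda_I\|^2=\mathbb E\prod_{i\in I}\chi_i(s)$. A statistic of order $D$ is orthogonal to every term with $|I|>D$. Cauchy–Schwarz therefore gives

$$(\mathbb E_PF-\mathbb E_QF)^2\le\operatorname{Var}_QF\sum_{1\le|I|\le D}\|\Lambda_I\|^2\le\operatorname{Var}_QF\sum_{k=1}^D\frac{\mathbb ES^k}{k!}.$$

By Lemma 2 and $k!\ge(k/e)^k$, the last sum is at most

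$$\sum_{k=1}^D\Bigl[(C/R)^{k/2}+(Ck/R)^k\Bigr]+Ce^{-R/32}.$$

Choose $c$ so that $CD/R\le1/2$. Then $(Ck/R)^k\le(Ck/R)2^{1-k}$, and the total is $O(R^{-1/2})$.

(b) Fix a query $\phi$ to a source with $M$ records. Let $\nu$ and $V$ be its mean and variance under $Q$, and let $\mu=\nu+\Delta_w$ be its mean under $P_w$. For even $k$ and independent records $\zeta_1,\dots,\zeta_k$ drawn under $Q$,

$$\mathbb E_w\Delta_w^k=\mathbb E\Bigl[\prod_i(\phi(\zeta_i)-\nu)\;\mathbb E_w\prod_i(\ell_w(\zeta_i)-1)\Bigr]\le V^{k/2}\bigl(\mathbb E\chi(s)^k\bigr)^{1/2}. \tag{8}$$

If $\nu$ is an invalid answer, then $M\Delta_w^2$ exceeds both $|\Delta_w|$ and $\mu(1-\mu)$. In that case

$$V\le\nu(1-\nu)\le\mu(1-\mu)+|\Delta_w|<2M\Delta_w^2.$$

If $V=0$, then $\Delta_w=0$ and this cannot happen. Otherwise (8) and Markov's inequality bound its probability by $(2^k\,\mathbb ES^k)^{1/2}$.

Take an even $k\in[c_1\sqrt R,2c_1\sqrt R]$, with $c_1$ a small absolute constant. By (4), Lemma 2 applies, and it gives $\mathbb ES^k\le3\cdot16^{-k}$. So $\nu$ is invalid with probability at most $2^{-k}$.

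Let the oracle answer $\nu$ whenever that is valid, and $\mu$ otherwise. Fix the learner's randomness and consider the run in which every answer is $\nu$. Its queries and its output $h_0$ do not depend on $w$. If there are at most $2^{k/2}$ queries, the actual run coincides with this one except with probability $2^{-k/2}$.

Finally, apply (8) with exponent $2$ to $\phi=\mathbf 1\{h_0(x)\ne y\}$, whose null mean is $1/2$. Since $m\ge1$, we get $\mathbb E_w\Delta_w^2\le(\mathbb ES^2)^{1/2}\le CR^{-1/2}$. As $\operatorname{err}(h_0)=\frac12-|\Delta_w|$, the claim follows. ∎

### 4.2. The Upper Bound

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is $K=K(\varepsilon)$ with the following property. Suppose that*

$$p\ge K,\qquad\lambda\le1/K,\qquad m+n\ge Kp,\qquad N(m^2+n_\lambda)\ge Kp^3.$$

*For every distribution of the form (2) and every pair law with dependence at most $\lambda$, Algorithm 1 returns $v$ with $\operatorname{err}(v)\le\varepsilon$ with probability at least $1-\varepsilon$.*

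Write $M=|\mathcal U|$ and $\rho=\mathbb E|t|\le1$. Angles are taken between lines, and $\widehat{\mathbb E}$ denotes a sample average. The first lemma shows that a small $\rho$, which weakens the signal in the pairs, makes the refinement step more accurate.

**Lemma 4.** *For every $\gamma\in(0,1)$ there is $K_1$ such that, if $M\ge K_1p$, the following holds with probability at least $1-\gamma$. For every unit $\theta$ not orthogonal to $w$, every minimizer $v$ in Step 6 satisfies*

$$\operatorname{err}(v)\le(\rho+\gamma)\tan\angle(\theta,w)+\gamma.$$

*Proof.* Write $v=aw+\sigma e$, where $e\perp w$ is a unit vector and $\sigma\ge0$. If $\sigma=0$, the error is zero, so assume $\sigma>0$. Put

$$d=e-\frac{\theta\cdot e}{\theta\cdot w}\,w,\qquad q(x)=|e\cdot x|\,\bigl(2\cdot\mathbf 1\{(v\cdot x)(e\cdot x)>0\}-1\bigr).$$

The vector $v-rd$ is feasible for every $r$. The right derivative of $|(v-rd)\cdot x|$ at $r=0$ is at most $-q(x)+|w\cdot x|\tan\angle(\theta,w)$, including when $v\cdot x=0$. Optimality therefore gives

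$$\widehat{\mathbb E}q\le\widehat{\mathbb E}|t|\,\tan\angle(\theta,w). \tag{9}$$

For any $J>0$,

$$q(x)\ge2\int_0^J\mathbf 1\{|e\cdot x|>r,\ (v\cdot x)(e\cdot x)>0\}\,dr-|e\cdot x|.$$

The means of the two sides differ by at most $2\mathbb E(|G|-J)_+$, where $G=e\cdot X\sim\mathcal N(0,1)$.

The sets in the integral are Boolean combinations of a bounded number of halfspaces, so their class has VC dimension $O(p)$. Symmetrization and contraction give

$$\mathbb E\sup_e\bigl|(\widehat{\mathbb E}-\mathbb E)|e\cdot g|\bigr|\le C\sqrt{p/M}.$$

Also $\operatorname{Var}|t|\le1$. Choose $J$ and then $K_1$ large. With probability at least $1-\gamma$, we then have $\widehat{\mathbb E}|t|\le\rho+\gamma$, and $\widehat{\mathbb E}q\ge\mathbb Eq-\gamma$ simultaneously for all $v$ and $e$.

With $\Phi$ the standard normal distribution function,

$$\mathbb Eq=\mathbb E[G\operatorname{sign}(at+\sigma G)]=\sqrt{2/\pi}\;\mathbb Ee^{-a^2t^2/(2\sigma^2)}\ge\mathbb E\,\Phi(-|at|/\sigma)=\operatorname{err}(v).$$

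Combining this with (9) proves the lemma. ∎

The eigenvector steps need one concentration bound.

**Lemma 5.** *Let $X=tw+g$ and $X'=t'w+g'$ each have the law (2), with arbitrary dependence. Let $\xi$ be a random variable with $|\xi|\le1$ and*

$$\mathbb E\bigl[\xi^2(t^2\|X'\|^2+t'^2\|X\|^2)\bigr]\le8p.$$

*For $k\ge p$ independent copies, $\mathbb E\|(\widehat{\mathbb E}-\mathbb E)[\xi XX'^T]\|_{\rm op}\le C\sqrt{p/k}$.*

*Proof.* Write $XX'^T=w(tX')^T+(t'g)w^T+gg'^T$. The first two terms lead to vector averages with mean squared deviation at most $8p/k$. For unit vectors $a$ and $b$, the variable $|\xi(a\cdot g)(b\cdot g')|$ is at most $((a\cdot g)^2+(b\cdot g')^2)/2$, so its sub-exponential norm is bounded. Bernstein's inequality and a union bound over two $1/4$-nets of size $9^p$ handle the third term. ∎

We also use a perturbation fact. Let $e$ be a unit vector and let $\Delta>0$. If a symmetric matrix is within $b\Delta$ of $aI+\Delta ee^T$ in operator norm, then its top unit eigenvector $\hat e$ satisfies

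$$(\hat e\cdot e)^2\ge1-2b. \tag{10}$$

This follows by comparing the quadratic form at $\hat e$ and at $e$. Negating the matrix gives the version for bottom eigenvectors.

For $\gamma\in(0,1/2)$, let $T$ be the least number with $\mathbb E[t^2;|t|\le T]\ge\gamma^2$. Then $\mathbb E[t^2;|t|<T]\le\gamma^2$, and consequently

$$T\ge\gamma,\qquad\mathbb E[|t|;|t|\le T]\ge\frac{\gamma^2}T,\qquad\mathbb E[t^2;|t|\ge T]\ge\frac12,\qquad\rho\le\gamma+\frac1T. \tag{11}$$

**Lemma 6.** *There are absolute constants $T_0$ and $p_0$, and a number $K_1=K_1(\gamma)$, such that, for $p\ge p_0$ and $M\ge K_1p$, each statement below holds with probability at least $1-\gamma$.*

*(i) If $T^2\le p$ and $n_\lambda\ge K_1pT^4$, then $\tan\angle(\theta_1,w)\le\gamma$.*

*(ii) If $T\ge T_0$ and $M\ge K_1p^2/T^4$, then $|\theta_2\cdot w|\ge1/11$.*

*(iii) If $T\ge T_0$, $m\ge K_1T^2$ and $Mm^2\ge K_1p^3$, then $\max\{|\theta_3\cdot w|,|\theta_4\cdot w|\}\ge1/11$.*

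*Proof.* (i) Put $Z=Y\psi(X)X$. The symmetry of $g$ gives $\mathbb EZ=bw$, where

$$b\ge\mathbb E[|t|;|t|\le T]\,\Pr(\|g\|^2\le3p)\ge\gamma^2/(2T).$$

Every unit projection of $Z$ has variance at most $1$. Hence $\mathbb E[Z^L(Z^R)^T]$ is within $\lambda$ of $b^2ww^T$ in operator norm.

Apply Lemma 5 with $\xi=\tilde Y\psi(X^L)\psi(X^R)$, and then Markov's inequality. With probability at least $1-\gamma$, the matrix in Step 3 is within

$$\lambda+\frac C\gamma\sqrt{p/n}\le\frac{C}{\gamma}\sqrt{p/n_\lambda}\le\frac{C}{\gamma\sqrt{K_1}\,T^2}$$

of $b^2ww^T$. For large $K_1$, (10) gives the claim.

(ii) Let $F_k$ and $f_k$ be the chi-squared distribution function and density with $k$ degrees of freedom. By symmetry, the expected matrix in Step 4 is $aI-\Delta ww^T$. The identity $xf_k(x)=kf_{k+2}(x)$ gives

$$\Delta=\mathbb EF_{p+1}(p-t^2)-\mathbb E[t^2F_{p-1}(p-t^2)].$$

We have $F_{p+1}=F_{p-1}-2f_{p+1}$. By Stirling's formula, $f_{p\pm1}\le C/\sqrt p$ everywhere and $f_{p-1}\ge c/\sqrt p$ on $[p-\sqrt p,p]$. Thus, for $r\ge0$, the function $\Psi(r)=F_{p-1}(p)-F_{p-1}(p-r)$ satisfies

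$$c\min\{1,r/\sqrt p\}\le\Psi(r)\le Cr/\sqrt p.$$

Using $\mathbb Et^2=1$ and (11),

$$\Delta\ge\mathbb E[(t^2-1)\Psi(t^2)]-\frac C{\sqrt p}\ge\frac c2\min\Bigl\{1,\frac{T^2}{\sqrt p}\Bigr\}-\frac{2C}{\sqrt p}.$$

For large $T_0$ and $p_0$, this is at least $(c/4)\min\{1,T^2/\sqrt p\}$.

Lemma 5 applies with $X'=X$ and $\xi=\mathbf 1\{\|X\|^2\le p\}$. The hypotheses give $\sqrt{p/M}\le K_1^{-1/2}\min\{1,T^2/\sqrt p\}$. Markov's inequality and (10) finish this case.

(iii) The labeled average of $yx$ is $(\widehat{\mathbb E}|t|)w+\zeta$, where $\zeta\perp w$ and $\mathbb E\|\zeta\|^2\le p/m$. Chebyshev's inequality, applied to $|t|\mathbf 1\{|t|\le T\}$, gives $\widehat{\mathbb E}|t|\ge\gamma^2/(2T)$ except with probability $4T^2/(\gamma^4m)\le\gamma/3$. Also $\|\zeta\|^2\le3p/(\gamma m)$ except with probability $\gamma/3$.

Condition on a labeled sample with both properties. It is independent of $\mathcal U$. Put $\theta=\theta_3$ and $\kappa=\theta\cdot w>0$. If $\kappa\ge1/11$, we are done. Otherwise, for large $K_1$,

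$$\frac1{121}>\kappa^2\ge\frac{\gamma^5m}{24pT^2}\ge\frac1p. \tag{12}$$

For $\omega\in\mathbb R^p$ we have

$$\mathbb E\cos(\omega\cdot X)=e^{-\|\omega\|^2/2}f(\omega\cdot w),\qquad f(s)=e^{s^2/2}\,\mathbb E\cos(st).$$

Let $\Pi=I-\theta\theta^T$ and $\tilde w=\Pi w$. Taking the Hessian at $\omega=r\theta$ gives

$$\Pi\,\mathbb E[\cos(r\theta\cdot X)XX^T]\,\Pi=e^{-r^2/2}\bigl(f(r\kappa)\Pi-f''(r\kappa)\tilde w\tilde w^T\bigr).$$

Average over $r\sim\mathcal N(0,1)$. The expected matrix in Step 5 is then $a\Pi-\Delta\tilde w\tilde w^T$, with $\Delta=\mathbb E_r[e^{-r^2/2}f''(r\kappa)]$. Since $\mathbb Et^2=1$,

$$
\begin{aligned}
e^{-s^2/2}f''(s)&=\mathbb E\bigl[(t^2-1)(1-\cos st)+s^2\cos st-2st\sin st\bigr]\\
&\ge\mathbb E[t^2(1-\cos st)]-4s^2.
\end{aligned}
$$

The factor $e^{-r^2(1-\kappa^2)/2}$ lies between $e^{-r^2/2}$ and $1$. Integrating in $r$ and using (11),

$$\Delta\ge2^{-1/2}\,\mathbb E\bigl[t^2(1-e^{-\kappa^2t^2/4})\bigr]-4\kappa^2\ge\tfrac1{15}\min\{1,\kappa^2T^2\}-4\kappa^2.$$

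For $T_0\ge11$, (12) now gives

$$\Delta\ge\tfrac1{30}\min\{1,\kappa^2T^2\}\ge c\gamma^5\min\{1,m/p\}.$$

It remains to check the moment condition of Lemma 5 for $X'=X$ and $\xi=e^{-(\theta\cdot X)^2/2}$. We have $\kappa^2t^2\le2(\theta\cdot X)^2+2(\theta\cdot g)^2$ and $\xi^2(\theta\cdot X)^2\le1/2$. Hence $\mathbb E[\xi^2t^4]\le3/\kappa^2\le3p$, and so $2\mathbb E[\xi^2t^2\|X\|^2]\le8p$.

The hypotheses give $\sqrt{p/M}\le K_1^{-1/2}\min\{1,m/p\}$, and $\|\tilde w\|^2\ge3/4$. Apply Lemma 5, Markov's inequality at level $\gamma/3$, and (10) on $\theta^\perp$. For large $K_1$, they give $|\theta_4\cdot w|=|\theta_4\cdot\tilde w|\ge1/2$. ∎

*Proof of Theorem 3.* If $m\ge n$, then $m\ge Kp/2$. The program in Step 1 is feasible, and the VC bound gives the result.

Suppose that $m<n$. Then $M\ge N/4\ge Kp/4$ and $n_\lambda\ge Kp/2$. Put $\gamma=\varepsilon/208$ and $T_1=\max\{T_0,1/\gamma\}$. Take $K_1$ large enough for Lemmas 4 and 6, and take $K$ large in terms of $K_1$, $T_1$ and $p_0$. One part of Lemma 6 always applies:

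- If $T\le T_1$, part (i) applies.
- If $T>T_1$ and $M\ge K_1p^2/T^4$, part (ii) applies.
- Otherwise $T>T_1$ and $T^4<K_1p^2/M\le p$. Moreover,
$$m^2+n_\lambda\ge\frac{Kp^3}{4M}\ge\frac{KpT^4}{4K_1}.$$
If $n_\lambda\ge m^2$, part (i) applies. If $m^2>n_\lambda$, then $m\ge K_1T^2$ and $Mm^2\ge Kp^3/8$, so part (iii) applies.

In case (i), Lemma 4 gives a candidate with error at most $3\gamma$. In cases (ii) and (iii), we have $\rho\le2\gamma$ by (11), and the tangent is at most $11$. Lemma 4 then gives a candidate with error at most $34\gamma$.

By (3), $\operatorname{err}(h)/2\le\pi(h)\le3\operatorname{err}(h)$. With probability at least $1-\gamma$, the held-out pairs estimate every $\pi(v_j)$ to within $\gamma$. The selected vector then has $\pi\le104\gamma$, so its error is at most $208\gamma=\varepsilon$. The total failure probability is at most $3\gamma$. ∎

### 4.3. Unlimited Computation

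**Proposition 7.** *Assume the model (2).*

*(a) For every $\varepsilon\in(0,1/2)$ there is $K$ such that, if $\lambda\le1/2$ and $n\ge Kp$, then with probability at least $1-\varepsilon$ every $v$ satisfying all $n$ constraints has error at most $\varepsilon$.*

*(b) Suppose that $t\sim\mathcal N(0,1)$, the pairs are independent, $w$ is uniform and $m+n\le p/25$. For any $u$, every algorithm finds a vector with error at most $0.4$ with probability at most $2e^{-p/60}$.*

*Proof.* (a) By Sauer's lemma, halfspaces label $2k\ge p$ points in at most $(2ek/p)^p$ ways. The induced predictors of $\tilde Y$ therefore have VC dimension $O(p)$. The VC bound gives $\pi(v)\le\varepsilon/2$ for every consistent $v$, and (3) applies.

(b) The features are independent of $w$. Given the features and the algorithm's randomness, there are at most $2^{m+n}$ possible outputs. For Gaussian features, a unit vector has error at most $0.4$ only if its angle with $w$ is at most $72^\circ$. This requires $|v\cdot w|\ge0.3$, which has probability at most $2e^{-0.045p}$. A union bound completes the proof. ∎

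### 4.4. Combining the Sources

The conditions $m\ge1$ and $m+n\ge p$ in Theorem 1 leave no essential gap. If $m+n\ge p/25$, they can be met by adding one label and at most $p$ pairs, which changes $N(m^2+n_\lambda)$ by a constant factor.

The table gives the number of pairs at which Theorems 1 and 3 meet, ignoring constants and logarithms. Unless a row says otherwise, $m=O(1)$, $u=0$ and $\lambda=0$. In every row, $O(p)$ pairs suffice with unlimited computation.

| Setting | Threshold for $n$ |
|---|---|
| Independent pairs | $p^{3/2}$ |
| With $m\le p$ labels | $\min\{p^{3/2},\ p^3/m^2\}$ |
| With $u\le p^2$ unlabeled points | $\min\{p^{3/2},\ p^3/u\}$ |
| Dependence $\lambda$ below a small constant | $\max\{p^{3/2},\ \lambda^2p^2\}$ |

The first $p^{3/4}$ labels do not change the order of the threshold. At any small constant $\lambda>0$, the threshold has the order of the $p(p+1)/2$ parameters in the regression of Zhang and Yan.

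## 5. Related Work

Zhang and Yan (2007) study consistency and asymptotic variance in fixed dimension. Bao et al. (2018) estimate the classification risk from similar pairs and unlabeled points. Bao et al. (2022) relate pairwise error to sign-insensitive error and prove excess risk bounds; their identity is the case $\lambda=0$ of (3). Blum and Mansour (2017) learn linear separators efficiently in the related co-training model under weak dependence. The results of these papers are positive, whereas Theorem 1 limits what can be done with a given number of pairs.

Gaps between information and computation for halfspaces are known with agnostic noise (Daniely et al., 2013) and random classification noise (Diakonikolas et al., 2023). Azar and Nadler (2024) study computational trade-offs between labeled and unlabeled data for sparse Gaussian mixtures. Here there is no label noise and the classifier is not sparse. The gap appears when labels are replaced by their pairwise products.

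The closest technical work concerns a sparse vector planted in a random subspace. Mao and Wein (2021), building on Hopkins et al. (2016), locate its spectral and low-degree threshold at $N\approx p^2\alpha^2$ in our notation. Our unlabeled marginal is a smoothed version of their model, and Step 4 is a bounded variant of their norm-weighted covariance. Hidden-direction constructions and their Hermite analysis follow Diakonikolas et al. (2017). The use of moments of $\chi$ to treat both computational models follows Brennan et al. (2021).

Reweighted covariances appear in Brubaker and Vempala (2008), and derivatives of characteristic functions in Goyal et al. (2014). Linearly constrained $\ell_1$ minimization is used for sparse recovery by Demanet and Hand (2014), and from a rough starting direction by Barak et al. (2014). What we add is the hard family of pair distributions, the joint threshold (1), and an algorithm that reaches it for every law of $t$. Lemma 4 makes this possible by bounding classification error with no sparsity or margin assumption.

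## 6. Conclusion and Future Work

In the model (2), a pairwise constraint has a constant statistical value relative to a label. The threshold at which our efficient learner succeeds, and below which statistical query learners and low-degree tests fail, is instead given by (1).

Two questions remain. First, Theorem 1 does not cover all polynomial-time algorithms, and low-degree predictions have known exceptions (Zadik et al., 2022; Jia & Vijayaraghavan, 2026; Mao, 2026). Our variable $t$ has density at most $\sqrt p/2$, so the hard data have no exact lattice or subspace structure. A reduction from a standard hardness assumption would still be stronger evidence.

Second, Theorem 3 uses isotropy and Gaussian nuisance features. For arbitrary separable distributions and independent pairs, $O(p^2)$ pairs suffice. Linear programming finds a matrix $W$ with $\tilde y\,(x^L)^TWx^R>0$ on the sample, and this predictor generalizes by the VC bound. For a fresh $x^R$, the classifier $Wx^R$ then has small expected error up to sign. Our lower bound also applies to this larger class, but we do not know where between $3/2$ and $2$ its exponent lies.
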